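# Convergence of a Sequential Parametric Convex Approximation Method for Bilinear Matrix Inequalities with Unbounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper analyzes the method of Lee and Hu for problems with a bilinear matrix inequality (BMI) constraint when the iterates may be unbounded. Their theorem gives one stationary limit point, provided that the iterates are bounded and every feasible point satisfies the Mangasarian-Fromovitz constraint qualification. For a differentiable convex objective that is bounded below on the feasible set, we drop both hypotheses and prove that a weighted Fritz John residual tends to zero along an index set of density one. For semialgebraic data, a change of the proximal weight gives more: the second block of variables either tends to infinity in norm, or converges with finite length to an asymptotic Fritz John point, even if the first block diverges. For Lyapunov inequalities, such a point satisfies the Fritz John conditions of the underlying stability-constrained problem if the imaginary eigenvalues are nonderogatory. As an application, for almost every single-input or single-output plant, with gains in a compact convex semialgebraic set, the gains of the reweighted method converge to a stationary point of the spectral abscissa. The limit may be a point where the spectral abscissa is not Lipschitz.

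*Key words:* bilinear matrix inequality; sequential convex approximation; unbounded iterates; spectral abscissa.

## 1 Introduction

We consider the minimization of a convex function under a BMI constraint. In control design, one block of variables, $x$, is typically a Lyapunov matrix, and the other block, $y$, contains the controller.

Several methods solve this problem through convex inner approximations, in the spirit of [2], [3]. Convex-concave decompositions were used in [4], and convex overestimates of the bilinear term in [5]. Lee and Hu [1] made the weight in the overestimate a variable of the subproblem. Their main result [1, Proposition 5] gives a stationary limit point if the iterates are bounded and the Mangasarian-Fromovitz constraint qualification (MFCQ) holds at every feasible point.

Stronger conclusions are known for related methods. For semialgebraic majorization-minimization under a qualification condition, Bolte and Pauwels [6] proved that the iterates converge to a critical point or tend to infinity. The recent framework [7] assumes bounded iterates, and the conic method [8] assumes a bounded level set and Robinson's condition. For gradient trajectories that escape to infinity, [9] studies the direction of escape, which does not determine the limit of a bounded block.

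However, the unbounded case is natural in control. Minimizers of the spectral abscissa often have nontrivial Jordan blocks [10], and a Lyapunov matrix must diverge as such a point is approached. Section 5 gives a second-order plant for which the boundedness hypothesis of [1] fails from every starting point. The spectral abscissa is also non-Lipschitz at these matrices, so convergence theory for locally Lipschitz functions does not apply; see the discussion in [11].

Our aim is a convergence theory that covers this situation. There are three main results.

1. For the unchanged algorithm of [1], a weighted Fritz John residual tends to zero on an index set of density one (Proposition 1). No boundedness, constraint qualification or semialgebraicity is needed, and [1, Proposition 5] is a special case.
2. For semialgebraic data and a reweighted proximal term, either $\|y_k\|\to\infty$, or the whole sequence $y_k$ converges with finite length to an asymptotic Fritz John point (Proposition 2). No constraint qualification and no bound on $x_k$ is needed.
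3. For Lyapunov inequalities, an asymptotic Fritz John point is a Fritz John point of the original stability-constrained problem, provided that its imaginary eigenvalues are nonderogatory (Proposition 4). Jordan blocks of any size are allowed.

To our knowledge, these results are new. The weight in our residual comes from the conditions of Cerami [12] and Malgrange (see [13]). The telescoping argument for finite length is the usual Kurdyka-Łojasiewicz one [6], [14]. The auxiliary Proposition 3 adapts ideas of [13] and [15]. The multiplier structure in Proposition 4 is the one found by Burke and Overton [16]; our contribution there is to show that diverging Lyapunov matrices produce such multipliers.

## 2 Preliminaries

We write $\mathbb S^p$ for the symmetric $p\times p$ matrices, $X\circ Y=\operatorname{tr}(X^TY)$ and $\mathrm{He}\{X\}=X+X^T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathcal N_\Omega$ is the normal cone of a convex set $\Omega$. A star denotes an adjoint. For $z=(x,y)\in\mathbb R^n$, let

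$$\mathcal F[z]=C_0+\mathcal L[z]+\mathrm{He}\{\mathcal A[x]\mathcal B[y]\}\in\mathbb S^p,\tag{1}$$

where $\mathcal L,\mathcal A,\mathcal B$ are linear. The problem is

$$\min_z f(z)\quad\text{s.t.}\quad \mathcal F[z]\preceq0,\quad z\in\Omega,\tag{2}$$

with feasible set $\mathcal D\neq\emptyset$. The first assumption below applies throughout, and the second only where stated.

**Assumption 1** *$\Omega$ is closed and convex. The function $f:\mathbb R^n\to\mathbb R$ is convex, differentiable and bounded below on $\mathcal D$.*

**Assumption 2** *$f$ and $\Omega$ are semialgebraic.*

The lower bound on $f$ is used only to ensure that the objective values of the iterates are bounded below.

**Definition 1** *A certificate is a tuple $(z,\mu,\Lambda,r,E)$ with $z\in\Omega$, $\mu\ge0$, $\Lambda\succeq0$, $E\succeq0$ and*

$$\begin{gathered}\mu+\operatorname{tr}\Lambda=1,\qquad r\in\mu\nabla f(z)+D\mathcal F[z]^*\Lambda+\mathcal N_\Omega(z),\\ \mathcal F[z]+E\preceq0,\qquad \Lambda\circ(\mathcal F[z]+E)=0.\end{gathered}\tag{3}$$

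*With $r=(r_x,r_y)$, its residual is*

$$\varrho=\varrho^x+\|r_y\|,\qquad \varrho^x=(1+\|x\|)\big(\|r_x\|+\|E\|^{1/2}\big).\tag{4}$$

A point $z$ is a *Fritz John (FJ) point* if it has a certificate with $\varrho=0$. It is *stationary* if moreover $\mu>0$, which is the KKT condition.

**Definition 2** *A sequence of certificates is critical if $\varrho_j\to0$ and $y_j$ converges. The limit of $y_j$ is called an asymptotic FJ point.*

The MFCQ holds at $z\in\mathcal D$ if $\mathcal F[z]+D\mathcal F[z][\xi-z]\prec0$ for some $\xi\in\Omega$.

**Lemma 1** *If a sequence of certificates satisfies $z_j\to\bar z$, $r_j\to0$ and $E_j\to0$, then $\bar z$ is an FJ point. If the MFCQ holds at $\bar z$, then $\bar z$ is stationary.*

**PROOF.** The pairs $(\mu_j,\Lambda_j)$ are bounded and the conditions (3) are closed, which gives the first claim. If $\mu=0$ in the limit, then $\operatorname{tr}\Lambda=1$ and $\Lambda\circ(\mathcal F[\bar z]+D\mathcal F[\bar z][\xi-\bar z])\ge0$ for all $\xi\in\Omega$. This contradicts the MFCQ. □

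We use the following standard facts on semialgebraic sets and functions [17].

- **(S1)** Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic set with empty interior has measure zero, and is finite if it lies in $\mathbb R$.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection, which is $C^1$ on the cells of a finite cell decomposition.
- **(S3)** A semialgebraic function $g$ on $(0,s_0)$ either vanishes near $0$ or satisfies $g(s)\sim as^q$ as $s\downarrow0$, with $a\ne0$ and $q$ rational. Moreover, $|g'|=O(|g|/s)$, and $sg'(s)\to0$ if $g$ is bounded.
- **(S4)** In a semialgebraic family of functions on an interval, the number of intervals of monotonicity is uniformly bounded.

## 3 The sequential parametric convex approximation method

Fix $\rho>0$, $0<c_3\le c_1\le1\le c_2$, $z_0\in\mathcal D$ and $S_0=I$. Given a weight $\omega_k\ge1$, let $(z_{k+1},S_{k+1})$ be any solution of

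$$\begin{aligned}\min_{z\in\Omega,\ S=S^T}\ & f(z)+\frac\rho2\big(\|x-x_k\|^2+\omega_k^2\|y-y_k\|^2\big)\\ \text{s.t.}\ \ &\begin{bmatrix}\mathcal F[z_k]+D\mathcal F[z_k][z-z_k]&*&*\\ S_k\mathcal A[x-x_k]^T&S-2S_k&*\\ \mathcal B[y-y_k]&0&-S\end{bmatrix}\preceq0,\\ &c_1I\preceq S\preceq c_2I,\qquad S-2S_k\preceq-c_3I.\end{aligned}\tag{5}$$

If $z_k\in\mathcal D$, then $(z_k,S_k)$ is feasible for (5), and a solution exists by coercivity. Put

$$w_k=1+\|x_k\|,\qquad \delta_k^2=\|x_{k+1}-x_k\|^2+\omega_k^2\|y_{k+1}-y_k\|^2.$$

Because $\mathcal F$ is quadratic, the constant in the next lemma does not depend on the size of the iterates.

**Lemma 2** *All iterates belong to $\mathcal D$, and $f(z_k)-f(z_{k+1})\ge\rho\delta_k^2$. There is a constant $L$ such that each $z_{k+1}$ has a certificate with*

$$\|r_x\|+\|E\|^{1/2}\le L\delta_k,\qquad \|r_y\|\le L(\mu\omega_k+1)\delta_k.\tag{6}$$

**PROOF.** Let $z_k\in\mathcal D$ and fix $S=S_{k+1}$. As in [1, Proposition 3], a Schur complement turns the block inequality in (5) into

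$$\mathcal H(z):=\mathcal F[z]+G(z-z_k)\preceq0,$$

where, with $U=S_k(2S_k-S)^{-1}S_k$,

$$G(d)=\mathcal A[d_x]U\mathcal A[d_x]^T+\mathcal B[d_y]^TS^{-1}\mathcal B[d_y]-\mathrm{He}\{\mathcal A[d_x]\mathcal B[d_y]\}.$$

The map $\mathcal H$ is convex in the semidefinite order. From $(S_k-S)S^{-1}(S_k-S)\succeq0$ we get $U\succeq S$. Completing the square then gives $G(d)\succeq0$, so $z_{k+1}\in\mathcal D$. Since $\|U\|\le c_2^2/c_3$ and $\|S^{-1}\|\le1/c_1$, there is a $\kappa$ independent of $k$ such that

$$\|G(d)\|\le\kappa\|d\|^2,\qquad \|DG(d)[h]\|\le2\kappa\|d\|\|h\|.$$

Let $g$ be the objective of (5). The point $z_{k+1}$ minimizes $g$ over the convex set $\{z\in\Omega:\mathcal H(z)\preceq0\}$, which contains $z_k$. Strong convexity gives $g(z_k)\ge g(z_{k+1})+\frac\rho2\delta_k^2$, which is the descent inequality.

The point $z_{k+1}$ also minimizes $\max\{g(z)-g(z_{k+1}),\lambda_{\max}(\mathcal H(z))\}$ over $\Omega$, with value zero. Hence there are $\mu\ge0$ and $\Lambda\succeq0$ with $\mu+\operatorname{tr}\Lambda=1$, $\Lambda\circ\mathcal H(z_{k+1})=0$ and

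$$0\in\mu\nabla g(z_{k+1})+D\mathcal H(z_{k+1})^*\Lambda+\mathcal N_\Omega(z_{k+1}).$$

With $d=z_{k+1}-z_k$, this is (3) for

$$E=G(d),\qquad r=-\mu\rho\,(d_x,\omega_k^2d_y)-DG(d)^*\Lambda.$$

Since $\|d\|\le\delta_k$, the bounds (6) hold with $L=\rho+2\kappa+\sqrt\kappa$. □

From now on, $\varrho_{k+1}$ is the residual of this certificate, for any choice of the multipliers $(\mu,\Lambda)$ of the convex subproblem. We study two choices of the weight.

**Algorithm 1** (Lee and Hu [1]). Iterate (5) with $\omega_k=1$.

**Algorithm 2** (reweighted method). Set $\tau_0=1$ and iterate (5) with $\omega_k=w_k/\tau_k^2$. If $\varrho_{k+1}\le\tau_k$, call step $k$ *successful* and set $\tau_{k+1}=\tau_k/2$. Otherwise, set $\tau_{k+1}=\tau_k$.

Both algorithms solve subproblems of the same size and with the same constraints.

## 4 Convergence analysis

Let $f_\infty=\lim_k f(z_k)$ and $e_k=f(z_k)-f_\infty$. For both algorithms, Lemma 2 and the Cauchy-Schwarz inequality give

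$$\sum_{k\ge0}\delta_k^2\le\frac{e_0}\rho,\qquad w_k\le\big(w_0+\sqrt{e_0/\rho}\big)\sqrt k\quad(k\ge1).\tag{7}$$

The first result extends [1, Proposition 5] to all runs of the original algorithm.

**Proposition 1** *Algorithm 1 has the following properties.*

*(1) The residuals satisfy*
$$\sum_{k\ge1}\frac{\varrho_k^2}{k}\le\frac{9L^2e_0}{\rho}\big(w_0+\sqrt{e_0/\rho}\big)^2.$$

*(2) There is a set $J\subset\mathbb N$ of natural density one along which $\varrho_k\to0$. Thus every limit point of $\{y_k\}_{k\in J}$ is an asymptotic FJ point.*

*(3) Every limit point of $\{z_k\}$ is an FJ point, and is stationary if the MFCQ holds at that point.*

**PROOF.** By (6), $\varrho_{k+1}\le3Lw_{k+1}\delta_k$, so (7) gives (1). Kronecker's lemma yields $N^{-1}\sum_{k\le N}\varrho_k^2\to0$. A nonnegative sequence whose averages tend to zero converges to zero along a set of density one, which proves (2). Since $\delta_k\to0$, statement (3) follows from (6) and Lemma 1. □

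To prove that the whole sequence $y_k$ converges, we need an inequality of Łojasiewicz type that is uniform in $x$ and in the multipliers. It rests on the following identity.

**Lemma 3** *For $s$ in an open interval, let $(z,\mu,\Lambda,r,E)(s)$ be a certificate for the constraint $\mathcal F[z]-t(s)I\preceq0$. If $z$, $E$ and $t$ are $C^1$, then*

$$\mu\,\frac{d}{ds}f(z)+(1-\mu)t'=r^Tz'+\Lambda\circ E'.\tag{8}$$

**PROOF.** Fix $s$, and let $\nu=r-\mu\nabla f(z)-D\mathcal F[z]^*\Lambda\in\mathcal N_\Omega(z(s))$. The functions

$$\sigma\mapsto\nu^Tz(\sigma),\qquad \sigma\mapsto\Lambda(s)\circ\big(\mathcal F[z(\sigma)]-t(\sigma)I+E(\sigma)\big)$$

both attain their maximum at $\sigma=s$. Therefore $\nu^Tz'=0$ and $\Lambda\circ D\mathcal F[z][z']=(1-\mu)t'-\Lambda\circ E'$. These two equations give (8). □

**Lemma 4** *Let Assumption 2 hold, and fix $c\in\mathbb R$ and $R>0$. There are $\gamma\in(0,1)$ and $\eta>0$ such that every certificate with $\mu>0$, $\|y\|\le R$ and $0<f(z)-c\le\eta$ satisfies*

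$$\frac{\|r_y\|}{\mu}+\Big(\frac{\varrho^x}{\mu}\Big)^{1/2}\ge(f(z)-c)^\gamma.\tag{9}$$

**PROOF.** Consider the infimum of the left side of (9) over certificates with $\mu>0$, $\|y\|\le R$ and $f(z)=c+s$. Let $\varphi(s)$ be the minimum of this infimum and $1$. The function $\varphi$ is semialgebraic. We claim that $\varphi(s)/s\to\infty$ as $s\downarrow0$.

Otherwise, by (S3), $\varphi(s)<\beta s$ for some $\beta$ and all small $s$. By (S2), there is a semialgebraic $C^1$ curve of certificates with $\mu>0$ and

$$f(z(s))=c+s,\qquad \|y\|\le R,\qquad \|r_y\|\le\beta\mu s,\qquad \varrho^x\le\beta^2\mu s^2.$$

By (S3), $\|x'\|=O(\|x\|/s)$, $\|E'\|=O(\|E\|/s)$ and $s\|y'\|\to0$. Also, $\|E\|\le\|E\|^{1/2}$ for small $s$. Identity (8) with $t=0$ gives

$$\mu=r_x^Tx'+r_y^Ty'+\Lambda\circ E'\le O(\varrho^x/s)+\beta\mu s\|y'\|=o(1)\,\mu,$$

which is a contradiction.

Hence $\varphi(s)\sim as^q$ with $a>0$ and $0\le q<1$. Any $\gamma\in(q,1)$ satisfies (9) for small $\eta$. □

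We can now prove the main convergence result.

**Proposition 2** *Let Assumption 2 hold. Algorithm 2 makes infinitely many successful steps, and $\varrho_{k+1}\to0$ along them. Moreover, either $\|y_k\|\to\infty$, or*

$$\sum_{k\ge0}\|y_{k+1}-y_k\|<\infty$$

*and $y_k$ converges to an asymptotic FJ point $\bar y$. If $\{z_k\}$ is bounded and the MFCQ holds at its limit points, then some limit point $(\bar x,\bar y)$ is stationary.*

**PROOF.** Suppose that $\tau_k$ is eventually equal to a constant $\tau$. Then (6) and (7) give $\varrho_{k+1}=O(\sqrt k\,\delta_k)$, so $\sum_k\varrho_k^2/k<\infty$. This contradicts $\varrho_k>\tau$ for all large $k$. Hence $\tau_k\to0$, and the first claim follows.

Now suppose that $\|y_k\|\not\to\infty$. Choose $R$ such that $\|y_k\|\le R-2$ infinitely often, and take $\gamma,\eta$ from Lemma 4 with $c=f_\infty$. Consider $k$ so large that $\delta_k\le1$, $e_k\le\eta$ and $\tau_k\le1/(6L)$, and assume that $\|y_{k+1}\|\le R$.

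Write $\ell_k=\|y_{k+1}-y_k\|$ and $b_k=\omega_k\delta_k$. If $\delta_k=0$, then $\ell_k=0$. Otherwise,

$$\ell_k\le\frac{\delta_k}{\omega_k}=\frac{\delta_k^2}{b_k}\le\frac{e_k-e_{k+1}}{\rho\,b_k}.\tag{10}$$

We distinguish four cases.

(a) *The step is successful.* Then $\ell_k\le\tau_k^2\delta_k\le2(\tau_k-\tau_{k+1})$.

(b) *$b_k\ge1$.* Then $\ell_k\le(e_k-e_{k+1})/\rho$.

(c) *$e_{k+1}<e_k/2$.* Then $\ell_k\le\sqrt{e_k/\rho}\le4\rho^{-1/2}(\sqrt{e_k}-\sqrt{e_{k+1}})$.

(d) *None of the above holds, and $\delta_k>0$.* Then $e_{k+1}\ge e_k/2>0$. Since $w_{k+1}\le2w_k$ and $w_k\delta_k=\tau_k^2b_k$, the certificate at $z_{k+1}$ satisfies

$$\varrho^x\le2L\tau_k^2b_k,\qquad \|r_y\|\le L(\mu+\tau_k^2)b_k.$$

The step is unsuccessful and $b_k<1$, so

$$\tau_k<L(\mu+3\tau_k^2)b_k\le L\mu b_k+\tau_k/2.$$

Thus $\mu>0$ and $\tau_k/\mu<2Lb_k$. It follows that

$$\varrho^x/\mu\le4L^2b_k^2,\qquad \|r_y\|/\mu\le(L+2L^2)b_k.$$

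Lemma 4 now gives $(e_k/2)^\gamma\le(3L+2L^2)b_k$. By (10) and the concavity of $s^{1-\gamma}$,

$$\ell_k\le\frac{2^\gamma(3L+2L^2)}{\rho(1-\gamma)}\big(e_k^{1-\gamma}-e_{k+1}^{1-\gamma}\big).$$

In every case $\ell_k\le\Psi_k-\Psi_{k+1}$, where

$$\Psi_k=c_4\big(\tau_k+e_k+e_k^{1/2}+e_k^{1-\gamma}\big)\downarrow0$$

and $c_4$ is a constant.

Choose a large $k_0$ with $\|y_{k_0}\|\le R-2$ and $\Psi_{k_0}\le1$. Suppose that $\sum_{j=k_0}^{k-1}\ell_j\le\Psi_{k_0}-\Psi_k$. Then $\|y_{k+1}\|\le R-2+1+\delta_k\le R$, so the bound on $\ell_k$ applies and the same inequality holds for $k+1$. By induction, $\sum_{k\ge k_0}\ell_k\le1$.

Hence $y_k$ converges, and the certificates of the successful steps form a critical sequence. The last claim follows by applying Lemma 1 to a convergent subsequence of these certificates. □

The next result shows that asymptotic FJ points retain two properties of ordinary ones: their KKT values are finite in number, and degenerate multipliers are exceptional.

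**Proposition 3** *Let Assumption 2 hold.*

*(1) The finite limits of $f(z_j)$ along critical sequences with $\inf_j\mu_j>0$ form a finite set.*

*(2) For all but finitely many $t\in\mathbb R$, the constraint $\mathcal F[z]-tI\preceq0$ has no critical sequence with $\mu_j\to0$ and $f(z_j)$ bounded.*

**PROOF.** The set of values in (1) and the set of exceptional shifts in (2) are semialgebraic. Suppose that one of them contains an interval $\mathcal I$. In the first case, put $c(s)=s$ and $t(s)=0$. In the second, put $t(s)=s$, and let $c(s)$ be a limit value of $f$ along an exceptional sequence.

By (S2), we may shrink $\mathcal I$ to a compact interval with the following property. The function $c$ is continuous, and there are a continuous $\bar y(s)$ and a semialgebraic $C^1$ family of certificates for $\mathcal F-t(s)I$, indexed by $(s,\sigma)\in\mathcal I\times(0,\sigma_0)$, such that

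$$\varrho\le\sigma,\qquad \|y-\bar y(s)\|\le\sigma,\qquad |f(z)-c(s)|\le\sigma.$$

In addition, $\mu\ge\mu_0>0$ in the first case and $\mu\le\sigma$ in the second.

Let primes denote derivatives in $s$. By (S3), $\max_{s\in\mathcal I}\|x\|\le\sigma^{-q}$ for some $q$ and all small $\sigma$. By (S4),

$$\int_{\mathcal I}|r_x^Tx'|\,ds\le\sigma\sum_i\int_{\mathcal I}\frac{|x_i'|}{1+|x_i|}\,ds=O\big(\sigma\log(1/\sigma)\big).$$

Also by (S4), the integrals of $|r_y^Ty'|$ and $\|E'\|$ are $O(\sigma)$, and the integral of $|\frac d{ds}f(z)|$ is $O(1)$.

Integrating the absolute value of (8) gives $\mu_0(|\mathcal I|-2\sigma)\le o(1)$ in the first case, and $(1-\sigma)|\mathcal I|\le o(1)$ in the second. Both are impossible as $\sigma\downarrow0$. □

We now identify the asymptotic FJ points of Lyapunov inequalities. Let $M(y)$ be a real square matrix that is affine in $y$, with linear part $DM$. Let $\mathcal Y$ be closed and convex, and let $\varepsilon>0$. With $x=P=P^T$, the problem

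$$\min f(y)\quad\text{s.t.}\quad \mathrm{He}\{PM(y)\}\preceq0,\quad P\succeq\varepsilon I,\quad y\in\mathcal Y\tag{11}$$

has the form (2). It is the BMI formulation of

$$\min f(y)\quad\text{s.t.}\quad a(M(y))\le0,\quad y\in\mathcal Y,\tag{12}$$

where $a$ is the spectral abscissa. An eigenvalue is *nonderogatory* if it has a single Jordan block.

**Proposition 4** *Let $\bar y$ be an asymptotic FJ point of (11), and put $\bar M=M(\bar y)$. Then $\bar y$ is feasible for (12), and there are $\bar\mu\ge0$ and a real matrix $\bar Y$, not both zero, such that*

$$0\in\bar\mu\nabla f(\bar y)+DM^*\bar Y+\mathcal N_{\mathcal Y}(\bar y)\tag{13}$$

*and the following statements hold.*

*(1) $\bar Y$ commutes with $\bar M^T$ and has real nonnegative eigenvalues. It vanishes on the generalized eigenspaces of $\bar M^T$ for eigenvalues with negative real part.*

*(2) Let $\lambda$ be a nonderogatory imaginary eigenvalue of $\bar M^T$ of multiplicity $m$. On its generalized eigenspace,*

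$$\bar Y=\sum_{l=1}^m\theta_l(\bar M^T-\lambda I)^{l-1},\qquad \theta_1\ge0,\qquad \operatorname{Re}\theta_2\ge0\ \text{ if }m\ge2.\tag{14}$$

*(3) If all imaginary eigenvalues of $\bar M$ are nonderogatory, then $\bar Y\circ\Delta\le O(\|\Delta\|^{3/2})$ for small $\Delta$ with $a(\bar M+\Delta)\le0$. If moreover $\bar\mu>0$, then every $y$ near $\bar y$ that is feasible for (12) satisfies*

$$f(y)\ge f(\bar y)-O(\|y-\bar y\|^{3/2}).\tag{15}$$

**PROOF.** Take a critical sequence with $y_j\to\bar y$. We omit the index $j$, write $M=M(y)$, and understand all limits as $j\to\infty$. Since $\mathrm{He}\{PM\}\preceq0$, we have $a(M)\le0$, and hence $a(\bar M)\le0$.

*Step 1: normalization.* Since $\operatorname{tr}(P\Lambda)\ge\varepsilon(1-\mu)$, the number $\nu=\mu+2\|P\Lambda\|$ is bounded away from zero. Put

$$\Gamma=2\Lambda/\nu,\qquad Y=P\Gamma,\qquad Q=P^{-1}.$$

Along a subsequence, $(\mu/\nu,Y)\to(\bar\mu,\bar Y)\neq0$, and the $y$-component of (3) gives (13). The matrix $Y$ is similar to $P^{1/2}\Gamma P^{1/2}\succeq0$, so $\bar Y$ has real nonnegative eigenvalues. Also, $\Gamma\preceq(\operatorname{tr}Y)Q$, so $\Gamma$ is bounded.

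The other conditions in (3), together with $\varrho\to0$, give symmetric matrices $N\succeq0$ and $\Xi$ such that

$$\begin{gathered}M\Gamma+\Gamma M^T=N+\Xi,\qquad PN=\varepsilon N,\qquad \mathrm{He}\{PM\}\Gamma=-E\Gamma,\\ \|P\|\|\Xi\|\to0,\qquad \|P\|^2\|E\|\to0.\end{gathered}\tag{16}$$

Hence $\varepsilon\operatorname{tr}N=\Gamma\circ\mathrm{He}\{PM\}-P\circ\Xi\le|P\circ\Xi|\to0$, so $N\to0$. Moreover,

$$M^TY-YM^T=-E\Gamma-\varepsilon N-P\Xi\to0.\tag{17}$$

Thus $\bar Y$ commutes with $\bar M^T$.

*Step 2: stable eigenvalues.* Let $\bar u$ lie in the stable invariant subspace of $\bar M^T$. Using Riesz projectors, choose $u\to\bar u$ such that $u(t)=e^{tM^T}u$ decays exponentially, uniformly in $j$. By (16),

$$\frac d{dt}\,u(t)^*\Gamma u(t)\ge-\|\Xi\|\|u(t)\|^2.$$

Integration over $[0,\infty)$ gives $u^*\Gamma u=O(\|\Xi\|)$. Consequently,

$$\|Yu\|^2\le\|P\|(\operatorname{tr}Y)\,u^*\Gamma u\to0,$$

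which completes the proof of (1).

*Step 3: a basis adapted to $P$.* Let $\lambda$ be as in (2). A matrix that commutes with a single Jordan block is a polynomial in that block. This gives the expansion (14), and $\theta_1\ge0$ because it is an eigenvalue of $\bar Y$. It remains to prove $\operatorname{Re}\theta_2\ge0$ for $m\ge2$.

Put $Z=M^T-\lambda I\to\bar Z$, and use the inner product $\langle u,v\rangle_Q=v^*Qu$, with norm $|\cdot|_Q$. Since $\lambda$ is imaginary,

$$Z^*\Gamma+\Gamma Z=N+\Xi,\qquad Z^*Q+QZ=Q\,\mathrm{He}\{PM\}\,Q\preceq0.$$

Thus $Z$ is dissipative for this inner product.

A dissipative operator $T$ on a space of dimension $d$ has norm at most $3d$ times its spectral radius. To see this, write $T=H_1+\mathrm iH_2$ with $H_1,H_2$ self-adjoint and $H_1\preceq0$. The bound follows from $\|H_1\|_F\le|\operatorname{Re}\operatorname{tr}T|$ and $\|H_2\|_F^2=\|H_1\|_F^2-\operatorname{Re}\operatorname{tr}T^2$.

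Fix a circle $\mathcal C$ around $0$ such that no other eigenvalue of $\bar Z$ lies on or inside it. Let $\Pi$ be the corresponding Riesz projector of $Z$, with range $W$. The bound just proved shows that $Z$ is bounded in the $Q$-norm, and that the $Q$-norm $\chi$ of $Z|_W$ tends to zero. By Cramer's rule, $(\zeta I-Z)^{-1}$ is bounded on $\mathcal C$ in both the Euclidean norm and the $Q$-norm.

Let $\bar v$ be a cyclic vector of $\bar Z$ on its generalized null space. Define $Q$-orthogonal vectors in $W$ by

$$v_1=\Pi\bar v,\qquad v_{l+1}=Zv_l-\sum_{i\le l}h_{il}v_i\quad(l<m).$$

By induction, for large $j$,

$$|v_{l+1}|_Q\le\chi|v_l|_Q,\qquad |h_{il}|\le\chi\,\frac{|v_l|_Q}{|v_i|_Q}\le\chi,\qquad v_l\to\bar Z^{\,l-1}\bar v.$$

The $v_l$ therefore converge to a basis of the generalized null space. Dissipativity also gives $\operatorname{Re}h_{11}\le0$.

*Step 4: the sign of $\theta_2$.* Put

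$$\sigma=|v_2|_Q,\qquad b=\operatorname{Re}(v_2^*\Gamma v_1)/\sigma^2.$$

Since $\|v_2\|^2/\|P\|\le\sigma^2\le\|v_2\|^2/\varepsilon$, the limits in (16) imply

$$\|\Xi\|=o(\sigma^2),\qquad \|P\|^{1/2}\|\Xi\|=o(\sigma),\qquad \|E\|=o(\sigma).\tag{18}$$

From $Zv_1=v_2+h_{11}v_1$ we obtain

$$0\le v_1^*Nv_1=2b\sigma^2+2(\operatorname{Re}h_{11})\,v_1^*\Gamma v_1-v_1^*\Xi v_1\le(2b+o(1))\sigma^2.\tag{19}$$

For $l\ge2$, the inequality $\Gamma\preceq(\operatorname{tr}Y)Q$ gives

$$v_l^*Nv_l\le2(\operatorname{tr}Y)\chi|v_l|_Q^2+o(\sigma^2)=o(\sigma^2).$$

Consequently, uniformly over bounded $u\in W$,

$$\|Nu\|\le\|N\|^{1/2}(u^*Nu)^{1/2}=o\big((1+|b|)\sigma\big).$$

We also have $|P\Xi u|_Q\le\|P\|^{1/2}\|\Xi\|\|u\|$ and $|\cdot|_Q\le\varepsilon^{-1/2}\|\cdot\|$. By (17) and (18),

$$|(ZY-YZ)u|_Q=o\big((1+|b|)\sigma\big).$$

Apply this to $u=(\zeta I-Z)^{-1}v_1\in W$ in the identity

$$(I-\Pi)Yv_1=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}(\zeta I-Z)^{-1}(ZY-YZ)(\zeta I-Z)^{-1}v_1\,d\zeta.$$

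The result is $|(I-\Pi)Yv_1|_Q=o((1+|b|)\sigma)$.

Write $\Pi Yv_1=\sum_l\beta_lv_l$. By Step 3, $\beta_l\to\theta_l$. Since $QY=\Gamma$ and the $v_l$ are $Q$-orthogonal,

$$b=\operatorname{Re}\langle Yv_1,v_2\rangle_Q/\sigma^2=\operatorname{Re}\beta_2+o(1+|b|).$$

Hence $b\to\operatorname{Re}\theta_2$, and (19) gives $\operatorname{Re}\theta_2\ge0$. This proves (2).

*Step 5: stationarity.* The remaining argument is of the type used in [16]. Let $a(\bar M+\Delta)\le0$ with $\Delta$ small. For an imaginary eigenvalue $\lambda$ of $\bar M^T$ with Riesz projector $\bar\Pi$, let $\lambda+\zeta_1,\dots,\lambda+\zeta_m$ be the nearby eigenvalues of $(\bar M+\Delta)^T$. Their power sums are analytic in $\Delta$, and

$$p_l:=\sum_i\zeta_i^l=l\operatorname{tr}\big((\bar M^T-\lambda I)^{l-1}\bar\Pi\Delta^T\big)+O(\|\Delta\|^2).$$

Since $\operatorname{Re}\zeta_i\le0$ and $p_1=O(\|\Delta\|)$, each $\operatorname{Re}\zeta_i$ is $O(\|\Delta\|)$. Then $p_2=O(\|\Delta\|)$ shows that each $\operatorname{Im}\zeta_i$ is $O(\|\Delta\|^{1/2})$. Therefore $\operatorname{Re}p_1\le0$ and $\operatorname{Re}p_2\le O(\|\Delta\|^2)$, while $\operatorname{Im}p_2$ and all $p_l$ with $l\ge3$ are $O(\|\Delta\|^{3/2})$.

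By (1) and (2), summing over the imaginary eigenvalues,

$$\bar Y\circ\Delta=\sum_\lambda\sum_l\operatorname{Re}(\theta_lp_l)/l+O(\|\Delta\|^2)\le O(\|\Delta\|^{3/2}).$$

Finally, convexity of $f$ and (13) give $\bar\mu(f(y)-f(\bar y))\ge-\bar Y\circ(M(y)-\bar M)$ for $y\in\mathcal Y$. This proves (15). □

**Remark 1** The factor $1+\|x\|$ in (4) is essential. Suppose that $\hat y$ solves (11) for a *fixed* $\hat P$, with multiplier $\hat\Lambda$. Then $(s\hat P,\hat y,\hat\Lambda/s)$ satisfies the KKT equations up to an unweighted error $O(1/s)$. Without the factor, every such $\hat y$ would be an asymptotic FJ point.

**Remark 2** The nonderogatory hypothesis cannot be dropped from (15), even for bounded $P$. Take $f(y)=-y$, $\mathcal Y=[-1,1]$ and $M(y)=-y\operatorname{diag}(1,3)$. Let $P$ be a large multiple of $\begin{bmatrix}1&0.9\\0.9&1\end{bmatrix}$. Then $\mathrm{He}\{P\operatorname{diag}(1,3)\}$ is indefinite, so $(P,0)$ is stationary for (11). However, every $y\in(0,1]$ is feasible for (12) and decreases $f$ to first order.

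## 5 Example

Consider the static output feedback problem of [1, Section 5], with the gain restricted to a closed convex semialgebraic set $\mathcal K$, which may be the whole space:

$$\min\alpha\quad\text{s.t.}\quad \mathrm{He}\{P(A+BKC-\alpha I)\}\preceq0,\quad P\succeq\varepsilon I,\quad K\in\mathcal K.\tag{20}$$

This is (11) with $y=(K,\alpha)$. An eigenvalue of $A+BKC$ is *active* if its real part equals $a(A+BKC)$.

**Corollary 1** *Fix $B$, $C$ and $\mathcal K$. There is a set $\mathcal E$ of matrices $A$, of measure zero, for which the following holds. Run Algorithm 2 on (20) from any feasible point, and suppose that the gains are bounded, as they are when $\mathcal K$ is compact.*

*(1) For every $A$, the gains converge with finite length to some $\bar K$, and $\alpha_k\to a(A+B\bar KC)$.*

*(2) If $A\notin\mathcal E$ and the active eigenvalues at $\bar K$ are nonderogatory, then $\bar K$ is stationary for the spectral abscissa. Precisely, for $K\in\mathcal K$ near $\bar K$,*

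$$a(A+BKC)\ge a(A+B\bar KC)-O(\|K-\bar K\|^{3/2}).\tag{21}$$

*(3) If $A\notin\mathcal E$ and $B$ is a nonzero column or $C$ is a nonzero row, then (21) holds with no hypothesis on the eigenvalues.*

*For Algorithm 1 with bounded gains, the limit of $\alpha_k$ in (1) and statements (2) and (3) hold for every limit point $\bar K$ of $\{K_k\}_{k\in J}$.*

**PROOF.** Since $a(A+BK_kC)\le\alpha_k\le\alpha_0$, the sequence $y_k$ is bounded. Proposition 2, or Proposition 1 for Algorithm 1, gives an asymptotic FJ point $(\bar K,\bar\alpha)$. Condition (13) becomes

$$\bar\mu=\operatorname{tr}\bar Y,\qquad -B^T\bar YC^T\in\mathcal N_{\mathcal K}(\bar K).\tag{22}$$

Thus $\bar Y\ne0$. By Proposition 4(1), $\bar M$ has an imaginary eigenvalue, so $\bar\alpha=a(A+B\bar KC)$. This proves (1).

If $\bar\mu=0$, then $\bar Y$ is nilpotent, because its eigenvalues are nonnegative and sum to zero. Let $\mathcal E$ be the semialgebraic set of all $A$ for which there are $K\in\mathcal K$ and a nilpotent $Y\ne0$ such that $Y$ commutes with $(A+BKC)^T$ and $-B^TYC^T\in\mathcal N_{\mathcal K}(K)$.

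Suppose that $\mathcal E$ has an interior point. There are finitely many similarity classes of nilpotent matrices. By (S2), we can therefore choose $K(A)$ and $Y(A)$ to be $C^1$ on an open set, with $Y(A)$ in one class. Put $X=A+BKC$. The matrix $YX^T$ is nilpotent, so $Y\circ X=0$.

Differentiate in an arbitrary direction $A'$. The derivative $Y'$ is tangent to the similarity class, so $Y'=VY-YV$ for some $V$. Hence $Y'\circ X=0$, and therefore $Y\circ X'=0$. As in Lemma 3, the normal cone condition gives $Y\circ(BK'C)=0$. Thus $Y\circ A'=0$ for every $A'$, which contradicts $Y\ne0$.

By (S1), $\mathcal E$ has measure zero, and $\bar\mu>0$ whenever $A\notin\mathcal E$. Apply (15) to $y=(K,\alpha)$ with $\alpha=a(A+BKC)$, which tends to $\bar\alpha$ as $K\to\bar K$. This gives

$$\bar\alpha-\alpha\le O\big((\|K-\bar K\|+|\alpha-\bar\alpha|)^{3/2}\big),$$

and (21) follows.

For (3), suppose that $B$ is a nonzero column, and add to $\mathcal E$ the null set of all $A$ for which $(A,B)$ is uncontrollable. Outside this set, $B$ is a cyclic vector of $A+BKC$ for every $K$, so all eigenvalues are nonderogatory. The single-output case follows by transposition. □

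As a concrete case, take the damped oscillator

$$A+BKC=\begin{bmatrix}0&1\\-1&K\end{bmatrix},\qquad B=C^T=\begin{bmatrix}0\\1\end{bmatrix},\qquad \mathcal K=[-3,3].$$

Its spectral abscissa is $K/2$ for $|K|\le2$ and $(K+\sqrt{K^2-4})/2$ otherwise. The unique minimizer is $K=-2$, with value $-1$. The function is non-Lipschitz at both $K=-2$ and $K=2$.

Let $(\bar K,\bar\alpha)$ be an asymptotic FJ point produced by either algorithm.

- If $\bar K\ne\pm2$, the eigenvalues are simple. Then $\bar Y\neq0$ forces $\bar\mu>0$, and (21) holds. This is impossible, since every such gain has a feasible direction of strict first-order decrease.
- If $\bar K=2$, then $\bar Y=\theta_1I+\theta_2\bar M^T$ with $\theta_1,\theta_2\ge0$. Condition (22) gives $\theta_1+\theta_2=0$, so $\bar Y=0$, which is also impossible.

Hence $\bar K=-2$ and $\alpha_k\to-1$. Since $a(A+BK_kC)\le\alpha_k$, both algorithms satisfy $K_k\to-2$ from every feasible start.

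At the same time, $\|P_k\|\to\infty$. Indeed, a limit point of $P_k$ would make $e^{t\bar M}$ bounded for $t\ge0$, whereas $\bar M$ is nonzero and nilpotent. Thus [1, Proposition 5] applies to no run on this plant, although every run converges to the optimal gain.

## 6 Conclusion

The method of [1] approaches the Fritz John conditions, in a weighted sense, without bounded iterates or a constraint qualification. For semialgebraic data, a reweighted proximal term makes the block $y_k$ converge unless it tends to infinity, whatever the behavior of $x_k$. For Lyapunov inequalities with nonderogatory imaginary eigenvalues, the limit satisfies the Fritz John conditions of the original stability problem.

We have not shown that the reweighting is necessary: for Algorithm 1, convergence of a bounded sequence $y_k$ remains open in general. We also make no claim about the speed of Algorithm 2.
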